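# ON THE NUMBER OF TESTS NEEDED TO MINIMIZE THE GREATEST ERROR WITH THREE ELEMENTS, WHEN THE EDGE OF DESCENT IS CHOSEN AT RANDOM

Claude

*Autonomous unpublished manuscript*

*The worst case of the Random-Edge simplex rule in dimension four is superlinear and subquadratic*

Let $n$ observations depend on three unknown elements, collected in a vector $x\in\mathbb R^3$, and let

$$e_i=a_i+b_i\cdot x\qquad(i=1,\dots,n)$$

be their errors. To minimize the greatest absolute error is to find the lowest point of the four-dimensional polyhedron

$$t\ge |e_i(x)|\qquad(i=1,\dots,n).\tag{1}$$

For two elements, Cauchy [1] reached the lowest point by descending along edges, testing one vertex after another. He deduced from Euler's formula that $4n$ tests suffice, and his count does not depend on how the edges are chosen. With three elements there may be on the order of $n^2$ vertices, and the classical deterministic rules can be made to visit a fixed proportion of them [2]. We ask whether chance restores the proportionality to $n$. The rule in question, known as *Random-Edge*, is the following.

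1° Start at any vertex.

2° Choose one of its descending edges uniformly at random, and go to the other end.

3° Repeat until no edge descends.

In dimension three, Kaibel, Mechtel, Sharir and Ziegler [3] placed the worst expected number of steps asymptotically between $1.3473$ and $1.4943$ times the number of facets. When the dimension grows, the rule is not polynomial [4]. In dimension four, Gillmann [5] proved a linear bound for dual cyclic polytopes and indicated the same for products of two polygons. For general four-dimensional polytopes we know of no published bounds beyond the linear one from below and the quadratic one from above. The general estimate of Gärtner and Kaibel [6] is proportional to the number of vertices.

The upper bounds just cited use only the incidences of the faces and the order of the vertices, so we consider a combinatorial form of the problem together with the geometric one. A *shelled sphere* is a triangulated 3-sphere whose tetrahedra are ordered so that each, after the first, meets the union of its predecessors in a nonempty union of triangles. We call its faces of dimensions 0 and 1 *points* and *segments*.

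If the vertices of a simple 4-polytope are ordered by decreasing values of a generic linear *height* $z$, the dual of the polytope is a shelled sphere [7]. For any shelled sphere, therefore, we also speak of points as *facets*, of tetrahedra as *vertices*, of triangles as *edges*, and of earlier tetrahedra as *higher*. Random-Edge keeps its meaning.

Let $E(n,V)$ be the greatest expected number of steps on a simple 4-polytope with at most $n$ facets and at most $V$ vertices, over all generic heights and all starting vertices. Let $E^*(n,V)\ge E(n,V)$ be the same quantity for shelled spheres. With positive absolute constants $c$ and $C$, and for large $n$, we shall prove

$$
\begin{aligned}
E^*(n,V)&\le C\sqrt{nV} &&\text{for all } V,\\
E(n,V)&\ge c\,\sqrt{nV}/\log n &&\text{for } n\le V\le n^{5/3},\\
E^*(n,V)&\ge c\,\sqrt{nV/\log n} &&\text{for } n^{5/3}\le V\le n^{2}.
\end{aligned}
$$

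Up to a logarithm, the worst case is thus the geometric mean of the number of facets and the number of vertices. This holds for polytopes when $n\le V\le n^{5/3}$, and for shelled spheres when $n\le V\le n^2$.

In terms of $n$ alone, **the worst case on four-dimensional polytopes lies between $c\,n^{4/3}/\log n$ and $C\,n^{3/2}$, and on shelled spheres its exponent is exactly $3/2$.** Four is therefore the first dimension in which Random-Edge is not linear. We do not determine the exact exponent for polytopes.

Three elementary facts will be used. Call a vertex *balanced* if exactly two of its edges descend.

(A) Each vertex lies on four facets and four edges. Each of these edges leaves one of the four facets, and different edges leave different facets.

(B) At most $2n+2$ vertices are unbalanced.

(C) To each balanced vertex one can assign a pair of its facets, no pair being assigned twice. Consequently there are $O(n^2)$ vertices.

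The last two are the usual count of a shelling [7]. Until the last tetrahedron is added, the union is a ball. A tetrahedron glued along one triangle brings in a new point, and one glued along three triangles moves a point into the interior. One glued along two triangles brings in a new segment, whose ends form the required pair.

By a *level* we mean a gap between two vertices consecutive in height. An edge *crosses* a level if its ends lie on opposite sides of it.

**THEOREM I.** — *Let $S$ be a set of edges of a shelled sphere, at most $m$ of which cross any one level, where $m\ge1$. Call a vertex inner if it is balanced and its four edges belong to $S$. Let $b(S)$ be the number of the other vertices incident with $S$. Then*

$$|S|\le 26\,m\,b(S).$$

*Demonstration.* — Call a facet *active* at a level if it contains an edge of $S$ crossing that level. At most $3m$ facets are active at once.

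Let the level move downward. By (A), each facet at an inner vertex contains one of the two ascending edges there, so it is active just above that vertex. A facet can therefore become active only at one of the $b(S)$ other vertices, and at most four do so at each.

When two facets are active together for the first time, one of them has just become active. Hence at most $4b(S)\cdot3m$ pairs are ever active together. The pair assigned by (C) to an inner vertex is such a pair, so there are at most $12m\,b(S)$ inner vertices. Since every edge has two ends and every vertex has four edges,

$$|S|\le2\bigl(12m\,b(S)+b(S)\bigr)\le 26\,m\,b(S).$$

QED

**THEOREM II.** — *On a shelled sphere with $n$ facets and $V$ vertices, and in particular on a simple 4-polytope, Random-Edge takes $O(\sqrt{nV})=O(n^{3/2})$ steps in expectation from any starting vertex.*

*Demonstration.* — As in [3], let $f(e)$ be the probability that the walk uses the edge $e$. The expected number of steps is $\sum_e f(e)$. The walk crosses each level at most once, so the values of $f$ on the edges crossing a level have sum at most 1.

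Call a vertex *ordinary* if it is balanced and is not the starting vertex. At most $U=2n+3$ vertices are not ordinary. At an ordinary vertex, the value of $f$ on each descending edge is the mean of its values on the two ascending edges.

Fix $0<\lambda\le\frac12$, and put

$$\gamma(x)=\min\{1,\max\{0,x-1\}\},\qquad \psi(x)=\int_0^x(1-\gamma),\qquad g(e)=\gamma\bigl(f(e)/\lambda\bigr).$$

Thus $0\le\psi\le\frac32$ on $[0,\infty)$. Let $M(v)$ be the greatest value of $g$ on the four edges at $v$, and let $\omega(v)$ be the difference between the greatest and the least.

1° *The function $g$ varies little.* Let $\Delta(v)$ be the sum of $\psi(f/\lambda)$ over the descending edges at $v$, minus the same sum over the ascending edges. Then $\sum_v\Delta(v)=0$, and always $\Delta(v)\ge-6$.

At an ordinary vertex, let $x\le y$ be the values of $f/\lambda$ on the ascending edges. Then $\omega=\gamma(y)-\gamma(x)\le y-x$. Since $\gamma$ is nondecreasing and 1-Lipschitz,

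$$\Delta(v)=\int_0^{(y-x)/2}\bigl(\gamma(y-s)-\gamma(x+s)\bigr)\,ds\ \ge\ \int_0^{\omega/2}(\omega-2s)\,ds=\frac{\omega^2}{4}.$$

It follows that

$$\sum_{v\text{ ordinary}}\omega(v)^2\le24\,U.\tag{2}$$

2° *Few edges have large probability.* We pass to level sets, as in the proof of Cheeger's inequality [8]. Put $G=\sum_e g(e)^2$ and $S_t=\{e:g(e)^2>t\}$ for $0<t<1$. The edges of $S_t$ have $f>\lambda$, so Theorem I applies with $m=1/\lambda$.

An ordinary vertex is counted in $b(S_t)$ only when $t$ lies between the least and the greatest value of $g^2$ at that vertex. This interval has length at most $2\omega(v)M(v)$. Moreover $\sum_vM(v)^2\le2G$. By (2) and the Cauchy–Schwarz inequality,

$$G=\int_0^1|S_t|\,dt\le\frac{26}{\lambda}\Bigl(U+2\sum_{v\text{ ordinary}}\omega(v)M(v)\Bigr)\le\frac{26}{\lambda}\bigl(U+14\sqrt{UG}\bigr).$$

Either $G\le U$, or the right side is at most $390\sqrt{UG}/\lambda$. In both cases $G\le390^2U/\lambda^2$. Since $g=1$ wherever $f\ge2\lambda$, we obtain

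$$\#\{e:f(e)\ge s\}\le Cn/s^2\qquad(0<s\le1).$$

3° There are $2V$ edges in all. Therefore

$$\sum_ef(e)=\int_0^1\#\{e:f(e)\ge s\}\,ds\le\int_0^\infty\min\{2V,\;Cn/s^2\}\,ds=O(\sqrt{nV}).$$

QED

For the lower bound on polytopes we need a means of steering the walk at a limited number of places. To *truncate* a vertex $v$ of a simple 4-polytope is to choose a point near $v$ on each of its four edges and to cut along the hyperplane through them. This adds one facet and three vertices.

The four new vertices are pairwise adjacent. Those on ascending edges are higher than those on descending edges, and within each of these two groups the order of the heights can be prescribed at will. The old edges keep their directions. Repeated truncation was used against Random-Edge in [3], and devices that make a wrong exit exponentially unlikely are central to the work of Friedmann, Hansen and Zwick [4].

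**THEOREM III.** — *Let $v$ be a vertex of a simple 4-polytope with generic height. Suppose that $v$ has two or three descending edges, let $e$ be one of them, and let $h\ge1$ be an integer. By truncations arbitrarily near $v$, one can arrange that a walk arriving along any ascending edge of $v$ departs along $e$ with probability at least $1-2^{-h}$. With two descending edges $h$ truncations suffice, and with three, $h(h+1)$.*

*Demonstration.* — Truncate $v$ so that the new vertex $v_0$ on $e$ is the lowest of the four. Then $e$ is the only descending edge at $v_0$.

Suppose first that $v$ had two descending edges, and let $v_1$ be the new vertex on the second. Each of the two upper vertices has an edge to $v_0$ and an edge to $v_1$, so the walk reaches $v_1$ with probability $\frac12$. The vertex $v_1$ has two descending edges, one of which leads to $v_0$. Repeat the construction at $v_1$ with that edge in place of $e$. After $h$ truncations the probability of failure is $2^{-h-1}$.

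If $v$ had three descending edges, the walk goes from the one upper vertex to each of three lower vertices with probability $\frac13$. These are $v_0$, a vertex $v_1$ with two descending edges, and a vertex $v_2$ with three. Steer $v_1$ toward $v_0$ by the first case, and repeat the whole construction at $v_2$, aiming at $v_0$. After $h$ rounds the probability of failure is at most

$$\Bigl(\frac13+\frac19+\cdots\Bigr)2^{-h-1}+\frac23\,3^{-h}<2^{-h}.$$

QED

We call this construction a *guide* at $v$. A vertex with one descending edge needs none.

**THEOREM IV.** — *Let $n$ be large and $n\le V\le n^{5/3}$. There are a simple 4-polytope with at most $n$ facets and at most $V$ vertices, a generic linear height and a starting vertex for which Random-Edge takes at least $c\sqrt{nV}/\log n$ steps with probability at least $1-1/n$.*

*Demonstration.* — We build $N^2$ square grids of side $L$, and arrange that the walk crosses every one of them from corner to corner. Put

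$$h=\lceil3\log_2n\rceil,\qquad L=4h\lceil V/n\rceil,\qquad w=\lceil2\sqrt{Lh}\rceil,\qquad N=\Bigl\lfloor \kappa\sqrt{n/(wh)}\Bigr\rfloor,$$

where $0<\kappa<1$ is a small absolute constant. Then $h\le w\le L\le w^2$, and $N$ tends to infinity with $n$.

1° *The frame.* For $\xi_0<\dots<\xi_m$, let $\Pi(\xi_0,\dots,\xi_m)$ be the unbounded polygon

$$\xi_0\le x\le\xi_m,\qquad X\ge\sum_{l=1}^{k}(x-\xi_l)\quad(k=0,\dots,m-1).$$

Its vertices have the abscissas $\xi_0,\dots,\xi_m$. Consider the points $(x,X,y,Y)$ with

$$(x,X)\in\Pi(0,1,\dots,2N),\qquad(y,Y)\in\Pi\bigl(\xi_0(x),\dots,\xi_{N+1}(x)\bigr),$$

where $\xi_k(x)=k+(-1)^kx/(6N)$. These conditions are linear inequalities, and $\xi_k(x)$ increases with $k$ for every $x\in[0,2N]$. They therefore define a simple polyhedron with the face structure of a product of two polygons. It is a deformed product in the sense of [2].

*Row $k$* is the 2-face on which $(y,Y)$ is the $k$-th vertex of its polygon. *Column $l$* is the 2-face on which $(x,X)$ is the $l$-th vertex of its polygon. Take the height $z=-y+\delta(X+Y)$, with $\delta>0$ small. Then:

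- even rows descend toward increasing $x$, and odd rows toward decreasing $x$;
- columns descend toward increasing $k$;
- unbounded edges ascend.

Cut by one level hyperplane above all the vertices, so as to obtain a polytope.

Consider the vertex common to a row $1\le k\le N$ and a column $1\le l\le2N-1$. The slacks $p,q,r,s$ of its four facets are affine coordinates, in which the polytope is locally an orthant. Name each edge by the slack that is positive on it. We choose the letters so that the row is $p=q=0$, the column is $r=s=0$, the edges $p,r$ descend, and the edges $q,s$ ascend.

The functions $p,q$ are the same along the whole row. In every column, including the two extreme ones, the edge $p$ leads to the next row and the edge $q$ comes from the preceding row.

2° *The bypasses.* In rows $1,\dots,N$, treat each vertex of the columns $2,4,\dots,2N-2$ as follows. Truncate it, calling $A_p,A_q,A_r,A_s$ the new vertices on the edges $p,q,r,s$, and make $A_s$ higher than $A_q$.

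Then truncate $A_s$. Call $B$ the new vertex on the edge $s$, and $B_p,B_q$ those on the edges toward $A_p,A_q$. Make $B_p$ higher than $B_q$. We obtain a descending path

$$B\to B_p\to B_q\to A_q\to A_r.\tag{3}$$

Its two ends lie in the row, and its other three vertices do not. Its first edge lies in the facet $q=0$, and its last edge in the facet $p=0$. It thus leaves the row on one side and returns on the other.

3° *The rounding.* Put $\varphi(t)=t^2+4Lt$ and $\gamma_i=(\varphi(i),\varphi(L-i))$, and let

$$K=\operatorname{conv}\{\gamma_0,\dots,\gamma_L\}+\mathbb R_+^2.$$

For $-L\le\alpha\le2L$, expansion shows that, with a suitable constant term, the affine function

$$\Phi_\alpha(p,q)=\frac{3L-\alpha}{5L}\,p+\frac{2L+\alpha}{5L}\,q+\text{const}$$

satisfies $\Phi_\alpha(\gamma_i)=(i-\alpha)^2$. Both its coefficients are positive. Taking $\alpha=i$, we see that each $\gamma_i$ is a vertex of $K$. So $K$ is the quadrant with its corner replaced by a chain of $L$ edges, running from the side $p=0$ to the side $q=0$. It is symmetric in the two coordinates.

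For each of the rows $1,\dots,N$, add the $L$ inequalities expressing $(p,q)\in\eta K$. For each of the $N$ odd columns, add those expressing $(r,s)\in\eta K$. When $\eta>0$ is small enough, the local orthant becomes $\eta K\times\mathbb R_+^2$ at a vertex of one rounded face, and $\eta K\times\eta K$ at each of the $N^2$ crossings of two. We read off the following.

A vertex $u$ of a rounded row, other than a crossing, becomes a path $u[0],\dots,u[L]$. Each edge of the row becomes $L+1$ edges, numbered $0,\dots,L$ and directed as before. The edge that left the row at $u$ within $p=0$ is now attached to $u[0]$. The one that left it within $q=0$ is attached to $u[L]$.

A crossing becomes a *grid* of vertices $(i,j)=(\eta\gamma_i,\eta\gamma_j)$, with $0\le i,j\le L$. In the local coordinates, $z$ has negative coefficients on $p,r$ and positive coefficients on $q,s$. Hence the edges from $(i,j)$ to $(i+1,j)$ and $(i,j+1)$ descend. On the sides $i=L$ and $j=L$, the missing edge is replaced by a descending edge out of the grid. Every grid vertex has exactly two descending edges. The row edges numbered $i$ arrive at $(i,0)$ and depart from $(i,L)$.

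Order the grids row by row, following the direction of each row. There is then a descending *link* from the corner $(L,L)$ of each grid to the corner $(0,0)$ of the next.

- Within a row, the link follows the row edge numbered $L$ to $B[L]$, the bypass (3) to $A_r[0]$, and the row edge numbered $0$.
- At the end of a row, it follows the row edge numbered $L$ to $u[L]$, where $u$ lies in an extreme column. It then follows that column to the vertex $u'[0]$ of the next row, and finally the row edge numbered $0$.

A link has at most five intermediate vertices.

4° *The trimming.* This step serves only to reduce the number of vertices. At each crossing, for each multiple $t$ of $w$ in $[0,L]$ and each of the two choices $(\alpha,\beta)=(t\mp L,\,t\pm L)$, add the inequality

$$\Phi_\alpha(p/\eta,q/\eta)+\Phi_\beta(r/\eta,s/\eta)\ge2(L-w)^2.\tag{4}$$

Its four coefficients are positive, so for small $\eta$ it acts only near that crossing.

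At the grid vertex $(i,j)=(\tau-\sigma,\tau+\sigma)$, the left side of (4) equals $2(\tau-t)^2+2(L\mp\sigma)^2$. If $|i-j|\le w$, then $|\sigma|\le w/2$, and all the inequalities (4) hold strictly. The links are also untouched, because the left side increases along the unbounded edges of $\eta K\times\eta K$.

If instead $|i-j|\ge4w$, then $2w\le|\sigma|\le L/2$. With the appropriate sign and $|\tau-t|<w$, the left side is less than $2w^2+2(L-2w)^2\le2(L-w)^2$, and the vertex is cut off. Thus $O(Lw)$ vertices of each grid remain.

Each crossing receives $O(L/w)=O(w)$ new facets. Each of these meets only $O(L)$ other facets, so by Euler's formula it has $O(L)$ vertices. Perturb the right sides of (4) and the height slightly, so that the polytope is simple and the height generic. All the strict inequalities above persist.

5° *The walk.* Place guides, with parameter $h$, at the following vertices:

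- in each grid, at $(L,j)$ and $(i,L)$ for $L-w\le i,j<L$, aiming along the side toward $(L,L)$;
- at the initial vertex and the intermediate vertices of each link, aiming along the link.

Start at the corner $(0,0)$ of the first grid.

From such a corner, the walk increases $i$ or $j$ with equal probability as long as $|i-j|\le w$ and $i,j<L$. This lasts at most $2L$ steps. By the maximal form of Hoeffding's inequality [9], the probability that $|i-j|$ exceeds $w$ during that time is at most $2e^{-w^2/4L}\le2e^{-h}$. Otherwise the walk arrives at a guided vertex after at least $L$ steps. If no guide fails, it is then led to the corner $(0,0)$ of the next grid.

The total probability of failure is $O(N^2w\,2^{-h})=O(n^{-2})$. In the absence of failure, the walk takes at least $N^2L$ steps.

6° *The count.* The guides cost $O(wh+h^2)=O(wh)$ truncations per grid, since only the intermediate vertices of the links can have three descending edges. The polytope of 2° has $O(N^2)$ vertices, and those which are not crossings give at most $L+1$ vertices each. In all there are

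$$O(NL+N^2wh)\ \text{facets}\qquad\text{and}\qquad O(N^2Lw)\ \text{vertices}.$$

Write $\rho=V/n\le n^{2/3}$. Then $L\asymp h\rho$, $w\asymp h\sqrt\rho$ and $N^2\asymp\kappa^2n/(h^2\sqrt\rho)$. Hence

$$NL=O(\kappa\sqrt n\,\rho^{3/4})=O(\kappa n),\qquad N^2wh\le\kappa^2n,\qquad N^2Lw=O(\kappa^2V).$$

For small $\kappa$, the limits on facets and vertices are respected. Finally $N^2L\asymp\kappa^2\sqrt{nV}/h$. QED

*Geometric interpretation.* — While crossing a grid in about $2L$ steps, the walk strays only about $\sqrt L$ from the diagonal. It can therefore be recaptured with about $\sqrt L$ facets, logarithms aside. The facets that form the grids are more numerous, but each of them serves $N$ grids. The two expenses are equal when $L$ is about $N^2$, which gives $N^4$ steps for $N^3$ facets.

On a shelled sphere, the walk can be pushed alternately to the left and to the right by facets that are used again in every row. Recapture is then needed only once per row.

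**THEOREM V.** — *Let $n$ be large and $n^{5/3}\le V\le n^2$. There is a shelled sphere with at most $n$ points and at most $V$ tetrahedra on which Random-Edge, from a suitable start, takes at least $c\sqrt{nV/\log n}$ steps in expectation.*

*Demonstration.* — We build a ball one tetrahedron at a time and regard the walk as a particle resting on a boundary triangle. When a tetrahedron covers this triangle, the walk makes a step. The particle then moves to one of the triangles exposed by that tetrahedron, chosen uniformly.

1° *Two operations.* An order of the triangles of a disk $D$ is *good* if the union $D_k$ of the first $k$ is a disk for every $k$.

To *cover* a disk $D$ in the boundary, take a new point $y$ and glue the tetrahedra $y*\sigma$, for $\sigma\in D$, in a good order. The $k$-th is attached along $\sigma_k\cup\bigl(y*(\sigma_k\cap D_{k-1})\bigr)$, and the first along $\sigma_1$ alone. In the boundary, $D$ is replaced by the cone $y*\partial D$.

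To *open* a cone $y*\Gamma$ in the boundary, take a disk $D$ bounded by the cycle $\Gamma$, none of whose interior faces has occurred before. Glue the tetrahedra $y*\sigma$ in the reverse of a good order. The tetrahedron $y*\sigma_k$ is attached along $y*(\sigma_k\cap\partial D_k)$. In the boundary, the cone is replaced by $D$.

In both operations every attaching set is a nonempty union of boundary triangles, so the shelling continues.

2° *The initial ball.* Let $\ell$ be large, put $L=4\ell$ and $J=\lfloor\ell/(50\ln\ell)\rfloor$, and let $1\le R\le\ell^2$. Take a cycle $\Gamma$ consisting of $J$ disjoint consecutive *blocks* of $\ell+1$ points, followed by two more points $u,u'$. Join a segment $yo$ to the segments of $\Gamma$ in cyclic order, ending with $uu'$.

The boundary now consists of an upper cone $y*\Gamma$ and a lower cone $o*\Gamma$. Start the walk at the last tetrahedron. With probability $\frac12$ the particle goes to the upper triangle over $uu'$.

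We make $R$ *passes*. Each begins with a designated segment of $\Gamma$, at first $uu'$, whose upper triangle is meant to carry the particle. A pass consists of the three stages 3°, 4° and 5°.

3° *Making a row.* A segment of $\Gamma$ is subdivided by covering its lower and its upper triangle, in that order. A particle on the upper triangle goes to either of the two new upper triangles with probability $\frac12$.

Subdivide the designated segment by a point $a_0$. Insert $a_1,\dots,a_L$ successively toward one end, and $a_{-1},\dots,a_{-L}$ toward the other. Say that the particle has *position* $i$ when it lies on the upper triangle over $a_ia_{i+1}$. With probability $1-2^{-\ell}$ its position is now in $[-\ell,\ell-1]$.

4° *Visiting the blocks.* Suppose that the boundary contains the fan of triangles $a_ia_{i+1}y$, for $-L\le i<L$, and the triangle $a_{-L}yy'$. A *sweep to the right* glues the tetrahedra $a_ia_{i+1}yy'$ in order of increasing $i$. Each covers $a_ia_{i+1}y$ and $a_iyy'$, and exposes $a_ia_{i+1}y'$ and $a_{i+1}yy'$. This continues the shelling provided that the segments $a_{i+1}y'$ are new.

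The sweep changes the apex of the fan from $y$ to $y'$. The particle makes at least one step, and, unless it is carried past the end of the fan, its position increases by a random amount $Z$ with

$$\Pr(Z=k)=2^{-k-1}\qquad(k\ge0).$$

Sweeps to the left are defined symmetrically.

We visit the blocks one after another. Let $g_0,\dots,g_\ell$ be a block, numbered so that the chords $a_{-L}g_0$ and $a_Lg_\ell$ do not cross. These chords divide a disk bounded by $\Gamma$ into three polygons. Triangulate each of the two outer polygons as a cone from a new point.

For $0\le j\le\ell$, let $T_j$ be the triangulation of the disk whose middle part joins $g_j$ to every $a_i$, joins $a_{-L}$ to $g_0,\dots,g_j$, and joins $a_L$ to $g_j,\dots,g_\ell$. Its middle triangles form a strip from one chord to the other. It therefore has a good order that takes the first outer polygon, then the strip, then the second outer polygon.

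For the first, third, fifth, … blocks, proceed as follows:

- open the upper cone into $T_0$;
- pass to $T_1,\dots,T_\ell$ by $\ell$ sweeps to the left;
- cover $T_\ell$, obtaining a new upper cone.

For the other blocks, open into $T_\ell$, pass to $T_0$ by $\ell$ sweeps to the right, and cover $T_0$.

The $a_i$ belong to this pass alone, the blocks are disjoint, and each segment $a_ig_j$ is created only once during a visit. All the required faces are therefore new. With the good order indicated, the opening acts on the fan as one sweep to the left, and the covering as one sweep to the right. Their other tetrahedra cover no triangle of the fan.

There are $S=J(\ell+2)\le\ell^2/(25\ln\ell)$ sweeps in the pass. Their directions $\varepsilon_k=\pm1$ have partial sums of absolute value at most $\ell+1$. Until the particle leaves the fan, its displacement is

$$\sum_k\varepsilon_k+\sum_k\varepsilon_k(Z_k-1),$$

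with independent copies $Z_k$ of $Z$.

The variable $Z-1$ has mean 0, variance 2 and an exponential tail, so $\mathbb E\,e^{\theta(Z-1)}\le e^{2\theta^2}$ for small $|\theta|$. Apply Doob's maximal inequality with $\theta=\pm\ell/(4S)$, which tends to zero. The probability that the second sum ever reaches $\ell$ in absolute value is at most

$$2e^{-\ell^2/8S}\le2\ell^{-3}.$$

Except with probability $2^{-\ell}+2\ell^{-3}$, the position therefore stays within $3\ell+1$ of zero, and the particle never leaves the fan.

5° *Recapture.* Let a point of $\Gamma$ have neighbours $b,b'$ on $\Gamma$ that have never been joined. We remove it by opening its cone into the lower and upper triangles over $bb'$, gluing the lower tetrahedron first. A particle on either of the two upper triangles at that point then goes, with certainty, to the upper triangle over $bb'$.

Remove $a_{-L+1},\dots,a_{L-1}$ successively in this way. The segments $a_{-L}a_i$ so created are new. The particle ends over $a_{-L}a_L$, which is the designated segment of the next pass.

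6° *The count.* After the last pass, join the whole boundary to a new point, following a shelling of that 2-sphere. This completes a shelled sphere.

Since $R\le\ell^2$, the probability of a good start followed by $R$ successful passes tends to $\frac12$. The expected number of steps is thus at least $RJ\ell/3$.

A pass uses $2L+1+3J$ new points, so there are $O((J+R)\ell)$ points in all. The cycle always has length $O(J\ell+R)=O(\ell^2)$. Each visit to a block therefore uses $O(\ell^2)$ tetrahedra, and there are $O(RJ\ell^2)$ in all.

For a small constant $\kappa$, take $\ell$ greatest with $J\ell\le\kappa V/n$, and take $R=\lfloor\kappa n/\ell\rfloor$. Then $\ell\asymp\sqrt{(V/n)\log n}$ and $J\asymp\sqrt{V/(n\log n)}$. The assumptions on $V$ give $1\le R\le\ell^2$ and $J\ell\le\kappa n$. The limits on points and tetrahedra are respected, and $RJ\ell\asymp nJ\asymp\sqrt{nV/\log n}$. QED

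*Remark.* — We do not assert that these spheres come from polytopes. Theorem V shows that no argument valid for all shelled spheres can lower the exponent $3/2$. Whether convexity lowers it remains open. By Theorem II, an exponent above $4/3$ could come only from polytopes with more than $n^{5/3}$ vertices.

It remains to return to the observations. Say that they are *in general position* if the $b_i$ span $\mathbb R^3$ and the polyhedron (1) is simple, with vertices at distinct heights.

**THEOREM VI.** — *For three elements and $n$ observations in general position, Random-Edge minimizes the greatest absolute error in $O(n^{3/2})$ tests on average, from any starting vertex. For every large $n$, there are at most $n$ observations in general position, and a starting vertex, for which it makes at least $c\,n^{4/3}/\log n$ tests with probability at least $1-1/n$.*

*Demonstration.* — Cutting (1) above all its vertices gives a simple polytope with at most $2n+1$ facets, to which Theorem II applies.

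For the lower bound, take the polytope of Theorem IV with $V=\lfloor n^{5/3}\rfloor$. Its walk does not start at the highest vertex. Choose an interior point $O$ higher than all the other vertices. Take affine coordinates $(y,\zeta)\in\mathbb R^3\times\mathbb R$ with origin $O$ and $\zeta=z(O)-z$. The inequalities of the polytope can be written

$$a_i\zeta+b_i\cdot y\le1.$$

The projective map $t=1/\zeta$, $x=y/\zeta$ carries the part below $O$ onto the polyhedron $t\ge a_i+b_i\cdot x$. It preserves the order of the heights, and hence the walk.

Now add to all the $a_i$ one constant, so large that every $e_i$ is positive at every vertex. This only translates the polyhedron. The further inequalities $t\ge-e_i$ then hold strictly at those vertices and on the bounded edges, so the walk on (1) is again the same. A sufficiently small perturbation puts the observations in general position without changing it. QED

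*Corollary.* — With two elements, every method of descent needs a number of tests at most proportional to the number of observations. With three elements this fails even when the edges are chosen at random, but the expected number of tests is $O(n^{3/2})$, although the polyhedron may have on the order of $n^2$ vertices.

---

[1] A. Cauchy, *Bulletin de la Société Philomatique* (1824), 92–99; *Oeuvres*, Ser. II, 2, 312–322. See Theorem X and its corollary.

[2] V. Klee and G. J. Minty, How good is the simplex algorithm?, in *Inequalities III* (1972), 159–175. N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemp. Math.* 223 (1999), 57–90.

[3] V. Kaibel, R. Mechtel, M. Sharir and G. M. Ziegler, The simplex algorithm in dimension three, *SIAM J. Comput.* 34 (2005), 475–497.

[4] O. Friedmann, T. D. Hansen and U. Zwick, Subexponential lower bounds for randomized pivoting rules for the simplex algorithm, *Proc. STOC* (2011), 283–292. For abstract cubes, see J. Matoušek and T. Szabó, Random Edge can be exponential on abstract cubes, *Adv. Math.* 204 (2006), 262–277.

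[5] R. Gillmann, The Random Edge simplex algorithm on dual cyclic 4-polytopes, arXiv:math/0605117.

[6] B. Gärtner and V. Kaibel, Two new bounds for the Random-Edge simplex algorithm, *SIAM J. Discrete Math.* 21 (2007), 178–190.

[7] H. Bruggesser and P. Mani, Shellable decompositions of cells and spheres, *Math. Scand.* 29 (1971), 197–205. The count is McMullen's; see G. M. Ziegler, *Lectures on Polytopes*, Chapter 8.

[8] For graphs, see J. Dodziuk, Difference equations, isoperimetric inequality and transience of certain random walks, *Trans. Amer. Math. Soc.* 284 (1984), 787–794.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963), 13–30. We use that the partial sums of $k$ independent fair signs reach $w$ in absolute value with probability at most $2e^{-w^2/2k}$.
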